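\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb R}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Tscr}{\mathscr T}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\F}{\mathrm F}
\newcommand{\hD}{\widehat D}
\newcommand{\hK}{\widehat K}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Risk Bounds for Distance Shrinkage\\ via Eigenvalue Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Wahba and Yuan gave an oracle inequality for the regularized kernel estimate of a Euclidean distance matrix, using the machinery of nuclear norm penalization. We show that this machinery can be replaced by one observation: the difference of two distance matrices has trace zero, and has at most $r+1$ positive eigenvalues if the second matrix embeds in $\bR^r$. In the eigenbasis of this difference, the oracle inequality reduces to $2ah-h^2\le a^2$. The proof is short and self-contained. It also lowers the constant from $9/4$ to $5/4$, and gives a bound for every value of the tuning parameter, zero included.
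\end{abstract}

\section{Introduction}

In multidimensional scaling, molecular conformation and graph realization, one measures dissimilarities among $n$ objects and looks for a configuration of points that accounts for them. The measurements are noisy, so it is natural to ask how close the fitted distances are to the true ones. Zhang, Wahba and Yuan (2016) answered this question for the regularized kernel estimate of Lu et al.\ (2005). The purpose of this article is to give a simpler proof of their main theorem.

To fix notation, let $\Dcal_n$ be the set of Euclidean distance matrices, that is, matrices $M=(\|p_i-p_j\|^2)_{1\le i,j\le n}$ with $p_1,\ldots,p_n\in\bR^r$ for some $r\ge 0$. The least such $r$ is the embedding dimension $\dim(M)$. In terms of the kernel $K=(p_i^\top p_j)_{1\le i,j\le n}$ we have $M=\Tscr(K)$, where
\begin{equation}
\label{eq:T}
\Tscr(K)=\diag(K)\one^\top+\one\diag(K)^\top-2K .
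\end{equation}
Here $\one$ is the vector of ones and $\diag(K)$ is the vector of diagonal entries. Thus $\Dcal_n=\{\Tscr(K):K\succeq 0\}$, which is convex because $\Tscr$ is linear. We write $\langle A,B\rangle=\tr(A^\top B)$, and denote the Frobenius and spectral norms of a matrix by $\|\cdot\|_\F$ and $\|\cdot\|$.

The data form a symmetric matrix $X$ with zero diagonal, regarded as a noisy version of some $D\in\Dcal_n$. For a tuning parameter $\lambda_n\ge0$, the estimate of $D$ is
\begin{equation}
\label{eq:def}
\hD=\Tscr(\hK),\qquad
\hK\in\mathop{\rm argmin}_{K\succeq0}\left\{\frac12\|X-\Tscr(K)\|_\F^2+\lambda_n\tr(K)\right\}.
\end{equation}
The first term of the criterion is the sum of squared residuals over the pairs $i<j$. Theorem 5 of Zhang, Wahba and Yuan (2016) states that, whenever $\lambda_n\ge2\|X-D\|$,
\begin{equation}
\label{eq:zwy}
\|\hD-D\|_\F^2\le\inf_{M\in\Dcal_n}\left\{\|M-D\|_\F^2+\frac94\lambda_n^2(\dim(M)+1)\right\}.
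\end{equation}
Theorem numbers, and our comments on their proof, refer to the arXiv version of that paper.

Their proof, the only one of (\ref{eq:zwy}) known to us, follows the standard pattern for nuclear norm penalties. See, e.g., Koltchinskii, Lounici and Tsybakov (2011, Theorem 1), and Ding and Qi (2017) for related bounds on distance matrices. Starting from the optimality condition, one splits the noise, the error and the penalty into blocks adapted to $M$. The noise blocks are bounded by duality between the spectral and nuclear norms. The penalty is taken large enough to cancel the block of high rank, and a rank bound converts the remaining nuclear norm into a Frobenius norm.

We keep the optimality condition and need none of the other steps. The matrix $\hD-M$ has trace zero, so adding a multiple of the identity to the noise does not change their inner product. We may therefore treat the noise as positive semi-definite. It can then do harm only along the positive eigenvalues of $\hD-M$, and there are at most $\dim(M)+1$ of these. Nothing has to be cancelled, which is why the lower bound on $\lambda_n$ also disappears.

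The ingredients have precedents. The description of $\hD$ as a projection is due to Zhang, Wahba and Yuan (2016), and we reprove it in a few lines. The inequality for projections from which we start is standard, and appears in their proof and in Bellec (2018, inequality (2.3)). Coles, Cerezo and Cincio (2019) combined zero trace with a count of positive eigenvalues to compare two norms of the difference of density matrices. That a positivity constraint can do the work of a penalty is known from Slawski, Li and Hein (2015) and Xia and Koltchinskii (2016), among others. What we add is the observation that distance matrices have this structure, and that it gives the oracle inequality one eigenvalue at a time.

Section \ref{sec:shrink} states the two facts about distance matrices that we use, and Section \ref{sec:risk} the risk bound. Section \ref{sec:ex} shows by examples that its constants cannot be lowered. The proofs are collected in Section \ref{sec:proof}.

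\section{Shrinkage and Positive Eigenvalues}
\label{sec:shrink}

\subsection{The Estimate as a Projection}

The trace of a centered kernel is proportional to the sum of the corresponding squared distances. Penalizing it therefore amounts to lowering every observed dissimilarity by the same amount. Write
$$
\eta_n=\frac{\lambda_n}{2n},\qquad D_0=\one\one^\top-I,\qquad Y=X-\eta_nD_0 .
$$
The following is Theorem 3 of Zhang, Wahba and Yuan (2016).

\begin{proposition}
\label{pr:proj}
For every $\lambda_n\ge0$, the minimum in (\ref{eq:def}) is attained, and $\hD$ is the unique point of $\Dcal_n$ nearest to $Y$ in Frobenius norm.
\end{proposition}

\subsection{Differences of Distance Matrices}

It is classical that a Euclidean distance matrix is negative semi-definite on the vectors orthogonal to $\one$ (Schoenberg, 1935), and hence has at most one positive eigenvalue. Subtracting a second distance matrix raises this bound by no more than its embedding dimension.

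\begin{proposition}
\label{pr:count}
If $A,M\in\Dcal_n$, then $A-M$ has trace zero and at most $\dim(M)+1$ positive eigenvalues, counted with multiplicity.
\end{proposition}

The embedding dimension of $A$ plays no role here, so we can take $A=\hD$ without knowing anything about the rank of $\hK$.

\section{Risk Bounds}
\label{sec:risk}

\subsection{Oracle Inequality}

Our main result separates the contribution of the noise from that of the shrinkage.

\begin{theorem}
\label{th:oracle}
For every $\lambda_n\ge0$, the estimate (\ref{eq:def}) satisfies
\begin{equation}
\label{eq:main}
\|\hD-D\|_\F^2\le\inf_{M\in\Dcal_n}\Big\{\|M-D\|_\F^2+4\|X-D\|^2(\dim(M)+1)\Big\}+\frac{\lambda_n^2}{4}.
\end{equation}
In particular, if $\lambda_n\ge2\|X-D\|$, then (\ref{eq:zwy}) holds, even with $5/4$ in place of $9/4$.
\end{theorem}

The theorem also repairs a small gap in the original argument. That argument treats the low rank block of $\hD-M$ as having rank at most $\dim(M)+1$, whereas its rank can be twice as large. For instance, if $M=0$ and $\hD$ is the distance matrix of the points $-1,0,1$, the block is $w\one^\top+\one w^\top$ with $w=(1,0,1)^\top$, which has rank two. Correcting only the rank bound gives the constant $9/2$. Theorem \ref{th:oracle} shows that (\ref{eq:zwy}) is true as stated.

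\subsection{Random Measurement Errors}

Suppose that the errors $x_{ij}-d_{ij}$, $i<j$, are independent draws from a fixed distribution with mean zero, variance $\sigma^2>0$ and finite fourth moment. Then $\|X-D\|/\sqrt n\to2\sigma$ in probability (Bai and Yin, 1988). Substituting this into (\ref{eq:main}) gives the following bound.

\begin{corollary}
\label{co:add}
Under this model, with probability tending to one as $n\to\infty$,
$$
\|\hD-D\|_\F^2\le\inf_{M\in\Dcal_n}\Big\{\|M-D\|_\F^2+17n\sigma^2(\dim(M)+1)\Big\}+\frac{\lambda_n^2}{4}
$$
simultaneously for all $\lambda_n\ge0$.
\end{corollary}

If $\dim(D)=r$, the squared error per pair is thus $O_p((r+1)\sigma^2/n)$ for any $\lambda_n=O(\sigma\sqrt n)$. This includes $\lambda_n=0$, a choice that requires no knowledge of $\sigma$ or $r$.

\section{Extremal Examples}
\label{sec:ex}

Neither of the constants $1/4$ and $4$ in (\ref{eq:main}) can be replaced by a smaller absolute constant. The examples that show this are not used in the proofs.

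\subsection{Shrinkage without Noise}

Let $X=D=\eta_nD_0$, the distance matrix of a regular simplex. Then $Y=0$, so $\hD=0$ and $\|\hD-D\|_\F^2=(1-1/n)\lambda_n^2/4$. The right hand side of (\ref{eq:main}) is $\lambda_n^2/4$.

\subsection{Noise without Shrinkage}

Let $\lambda_n=0$, and divide $n=2m(r+1)$ objects into $r+1$ groups of $m$ pairs each. Let $P$ and $S$ be the orthogonal projections onto the vectors that are constant on each group and on each pair, respectively. Set
$$
D=\one\one^\top-2mP,\qquad X=D+2S-I .
$$
The matrix $D$ places the groups at the vertices of a regular simplex, so $\dim(D)=r$. The matrix $2S-I$ swaps the members of each pair, so it has zero diagonal and $\|X-D\|=1$.

Put $\alpha=2m/(m+1)$, $\beta=2/(m+1)$ and $G=(2m-\alpha)P+\beta(I-S)$. Then $G\succeq0$ has unit diagonal, so $A=\one\one^\top-G=\Tscr(G/2)$ lies in $\Dcal_n$. Moreover, $X-A=\alpha(S-P)+(\beta-1)I$, and $S-P$ is an orthogonal projection that annihilates $\one$ and $G$. Hence
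$$
\langle X-A,\Tscr(K)-A\rangle=-2\alpha\langle S-P,K\rangle\le0\qquad\text{for all }K\succeq0 .
$$
This identifies $A$ as the point of $\Dcal_n$ nearest to $X$, so $\hD=A$ and
$$
\|\hD-D\|_\F^2=\|\alpha P-\beta(I-S)\|_\F^2=\frac{m}{m+1}\cdot4(r+1).
$$
As $m\to\infty$, this approaches the bound $4(r+1)$ obtained by taking $M=D$ in (\ref{eq:main}).

\section{Proofs}
\label{sec:proof}

\begin{proof}[Proof of Proposition \ref{pr:proj}]
Summing the entries in (\ref{eq:T}) gives $\langle D_0,\Tscr(K)\rangle=2n\tr(K)-2\,\one^\top K\one$. After completing the square, the criterion in (\ref{eq:def}) is therefore, up to an additive constant,
$$
\frac12\|Y-\Tscr(K)\|_\F^2+2\eta_n\one^\top K\one .
$$
The second term is nonnegative. Translating the points so that they sum to zero makes $\one^\top K\one=0$ and leaves $\Tscr(K)$ unchanged. Hence any minimizer $\hK$ minimizes the first term, which means that $\hD$ is a point of $\Dcal_n$ nearest to $Y$. Such a point is unique by convexity. A minimizer exists because $2n\tr(K)=\langle D_0,\Tscr(K)\rangle$ for centered kernels, so the criterion restricted to them has compact sublevel sets.
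\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:count}]
Both matrices have zero diagonal, so the trace is zero. Let $r=\dim(M)$, and let $p_1,\ldots,p_n\in\bR^r$ and $q_1,\ldots,q_n$ be embeddings of $M$ and $A$. The conditions $\sum_iv_i=0$ and $\sum_iv_ip_i=\zero$ define a subspace of $\bR^n$ of codimension at most $r+1$. For $v$ in this subspace, (\ref{eq:T}) gives
$$
v^\top(A-M)v=-2\Big\|\sum_iv_iq_i\Big\|^2\le0 .
$$
The span of the eigenvectors with positive eigenvalues therefore meets this subspace only at $\zero$, and so has dimension at most $r+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Fix $M\in\Dcal_n$, and write $E=X-D$ and $H=\hD-M$. Since $\hD$ is the point of the convex set $\Dcal_n$ nearest to $Y$, we have $\langle\hD-Y,H\rangle\le0$. Consequently,
$$
\|\hD-D\|_\F^2-\|M-D\|_\F^2=2\langle\hD-D,H\rangle-\|H\|_\F^2\le2\langle Y-D,H\rangle-\|H\|_\F^2 .
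$$
Because $\tr(H)=0$, we may replace $Y-D=E+\eta_nI-\eta_n\one\one^\top$ on the right by $E+\|E\|I-\eta_n\one\one^\top$. Writing $H=\sum_ih_iu_iu_i^\top$ with $u_1,\ldots,u_n$ orthonormal, we obtain
$$
\|\hD-D\|_\F^2-\|M-D\|_\F^2\le\sum_{i=1}^n\left\{2(a_i-b_i)h_i-h_i^2\right\},
$$
where
$$
a_i=u_i^\top Eu_i+\|E\|\in\big[0,\,2\|E\|\big],\qquad b_i=\eta_n(\one^\top u_i)^2\ge0 .
$$
If $h_i>0$, the $i$th term is at most $2a_ih_i-h_i^2\le a_i^2\le4\|E\|^2$, and by Proposition \ref{pr:count} there are at most $\dim(M)+1$ such terms. If $h_i\le0$, the $i$th term is at most $2b_i|h_i|-h_i^2\le b_i^2$, and these terms add up to at most $(\sum_ib_i)^2=(n\eta_n)^2=\lambda_n^2/4$. This proves (\ref{eq:main}).

Finally, if $\lambda_n\ge2\|E\|$, then
$$
4\|E\|^2(\dim(M)+1)+\frac{\lambda_n^2}{4}\le\frac54\lambda_n^2(\dim(M)+1),
$$
which gives the second statement.
\end{proof}

\section*{References}

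\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{2pt}}

\item Bai, Z. D. and Yin, Y. Q. (1988). Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. \emph{Annals of Probability}, 16, 1729--1741.

\item Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Annals of Statistics}, 46, 745--780. arXiv:1510.08029.

\item Coles, P. J., Cerezo, M. and Cincio, L. (2019). Strong bound between trace distance and Hilbert--Schmidt distance for low-rank states. \emph{Physical Review A}, 100, 022103. arXiv:1903.11738.

\item Ding, C. and Qi, H.-D. (2017). Convex optimization learning of faithful Euclidean distance representations in nonlinear dimensionality reduction. \emph{Mathematical Programming}, 164, 341--381. arXiv:1406.5736.

\item Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Annals of Statistics}, 39, 2302--2329. arXiv:1011.6256.

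\item Lu, F., Kele\c{s}, S., Wright, S. J. and Wahba, G. (2005). Framework for kernel regularization with application to protein clustering. \emph{Proceedings of the National Academy of Sciences}, 102, 12332--12337.

\item Schoenberg, I. J. (1935). Remarks to Maurice Fr\'echet's article ``Sur la d\'efinition axiomatique d'une classe d'espace distanci\'es vectoriellement applicable sur l'espace de Hilbert''. \emph{Annals of Mathematics}, 36, 724--732.

\item Slawski, M., Li, P. and Hein, M. (2015). Regularization-free estimation in trace regression with symmetric positive semidefinite matrices. \emph{Advances in Neural Information Processing Systems}, 28. arXiv:1504.06305.

\item Xia, D. and Koltchinskii, V. (2016). Estimation of low rank density matrices: bounds in Schatten norms and other distances. \emph{Electronic Journal of Statistics}, 10, 2717--2745. arXiv:1604.04600.

\item Zhang, L., Wahba, G. and Yuan, M. (2016). Distance shrinkage and Euclidean embedding via regularized kernel estimation. \emph{Journal of the Royal Statistical Society, Series B}, 78, 849--867. arXiv:1409.5009.

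\end{list}

\end{document}
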